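\documentclass[a4paper,conference,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,algorithmic,algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Super-resolution of well-conditioned sources\\ via seeding and superset growth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic algorithm that recovers point sources from $N$ low-frequency Fourier coefficients, up to a list of bounded length. We assume that the amplitudes are real, with magnitudes bounded above and below, and that the Jacobian of the measurements on a slightly smaller aperture has its least singular value bounded below. For arbitrary positions in the plane, or positions on a fixed grid on the line, no other assumption on the sources is needed. If the noise $\sigma$ per pixel is below a threshold independent of $N$, the algorithm runs in nearly linear time and returns $O(1)$ candidates, one of which has error $O(\sigma)$ at every source. This allows nearly $N/3$ sources in the plane and nearly $N$ on a fine grid, where Hankel methods stop at $N/4$ and $N/2$. The result holds in every dimension under one more hypothesis, which excludes crowded hyperplanes. Examples show that neither this hypothesis nor the list can be dropped.
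\end{abstract}

\section{Introduction}

Let $\mu=\sum_{j=1}^k c_j\delta_{t_j}$ be a real measure on the torus $(\R/m\Z)^d$. We wish to recover it from the $N$ contiguous Fourier coefficients
\begin{equation}\label{eq:P}
y_\xi=\sum_j c_j\,e(\xi\cdot t_j)+w_\xi,\qquad \xi\in K\cap m^{-1}\Z^d,
\end{equation}
where $e(x)=e^{2\pi i x}$, $m$ is a large integer, and the aperture $K\subset(-\frac12,\frac12)^d$ is a fixed symmetric convex body such as a box or a disc. The Rayleigh length is of order one, and $N\sim\vol(K)m^d$. \emph{Off the grid}, the $t_j$ are arbitrary. \emph{On the grid}, they lie in $\tau\Z^d$, with $\tau\le1$ and $m/\tau$ an integer. The noise is deterministic and is measured pixel by pixel:
\begin{equation}\label{eq:noise}
\max_{x\in\Z^d}\Big|m^{-d}\sum_\xi w_\xi\, e(-\xi\cdot x)\Big|\le\sigma .
\end{equation}

The local difficulty of (\ref{eq:P}) is a matter of linear algebra. Let $A_\Omega$ be the matrix with columns $m^{-d/2}e(\xi\cdot t_j)$ and rows $\xi\in\Omega\cap m^{-1}\Z^d$. On the grid put $J_\Omega=A_\Omega$. Off the grid, form $J_\Omega$ by appending the $d$ derivatives of each column with respect to $t_j$. Fix $0<\eps<\frac12$. We call $\mu$ \emph{$\kappa$-regular} if
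\begin{equation}\label{eq:reg}
\kappa\le|c_j|\le1,\qquad s_{\min}(J_{(1-\eps)K})\ge\kappa,
\end{equation}
and, on the grid, $\tau\ge\kappa$. Here $s_{\min}(J)=\min_{\norm h=1}\norm{Jh}$. Up to the margin $\eps$, this says that the problem is stable for someone who already knows approximately where all the sources are. Counting columns allows $k$ to approach $N/(d+1)$ off the grid and $N$ on it. The question is whether the sources can then be \emph{found}.

Subspace methods do not come close to these counts. They include MUSIC \cite{schmidt}, the matrix pencil \cite{moitra}, the superset method of Demanet, Needell and Nguyen \cite{dnn}, and multidimensional versions \cite{jiang,kunis,chen,fl}. All need a Hankel or Toeplitz matrix of rank $k$, indexed by two sub-apertures whose sum lies in $K$. By the Brunn--Minkowski inequality, this limits $k$ to about $N/2^d$. The separation condition for $\ell_1$ minimization in \cite{cfg} is more restrictive, and the uniform stability theory on the line \cite{donoho,dn} stops at $N/2$. Beyond these counts one has generic identifiability \cite{sdl} and, for exact data on a one-dimensional grid, algebraic list decoding \cite{ph}. The conditioning of $J$ has been proposed as a criterion of resolution \cite{hockmann}, but we know of no published algorithm that is efficient under this criterion alone.

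In this paper we start from a \emph{seed}, namely the approximate support in one ball, and enlarge the ball by repeating
\begin{itemize}
\item a refinement of the known sources, with an error that decays exponentially with their distance to the boundary;
\item an extrapolation of the data near a boundary point, which stretches the aperture in the normal direction; and
\item superset selection and pruning on the stretched aperture.
\end{itemize}
The last step requires that, for some $\Lambda\ge1$ and every unit vector $n$,
\begin{equation}\label{eq:S}
s_{\min}(A_{K_n})\ge\kappa,\qquad K_n=\tfrac{1-\eps}{2}K+[-\Lambda,\Lambda]\,n .
\end{equation}
Since $\Lambda$ may be large, (\ref{eq:S}) does not lower the attainable density. What it forbids is a hyperplane carrying too many sources.

Under (\ref{eq:reg}) and (\ref{eq:S}), and for $\sigma\le\kappa^C$, we prove that a seed of radius $O(\log(1/\kappa))$ determines the whole measure, however large $N$ is (Theorem~\ref{teo:main}). All possible seeds can therefore be tried. On the line, and off the grid in the plane, (\ref{eq:S}) is unnecessary, so that regularity with a fixed $\kappa$ gives list recovery in nearly linear time (Theorem~\ref{teo:plane}). Neither positions nor amplitudes are random, and no region is assumed empty.

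Several ingredients are borrowed. The selection step is a regularized form of the angle test of \cite{dnn}. The extrapolation is Carleman's formula \cite{aizenberg}. It quantifies the classical principle that a measure on the line with a spectral gap cannot be very small or very sparse on a half-line \cite{levinson,mp}. Growth from a seed also drives spatially coupled compressed sensing \cite{krzakala,djm}, where the matrix is random and the seed is built into its design.

\section{Refinement inside a known region}

Constants $c,C$ depend only on $d,K,\eps,\Lambda$, and $m$ exceeds such a constant. We take $\kappa\le\frac12$ and write $M$ for any bound of the form $\kappa^{-C}$. Two parameters $\lambda_0$ and $L$ will be fixed, in this order, as large multiples of $\log(1/\kappa)$. No constant depends on a parameter that has not yet been fixed. Costs count arithmetic operations and evaluations of fixed functions: the exponential, the functions $\phi,\chi$ below, and the Fourier transform of $1_K$ with its derivatives.

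Extend $\mu$ and its support $T$ periodically to $\R^d$, and write $c_t$ for the amplitude at $t$. The spectrum of $f(t)=\int\hat f(\xi)e(\xi\cdot t)\,d\xi$ is the support of $\hat f$. Put $\delta=\eps/20$ and
\[
K'=(1-19\delta)K,\qquad P_n=(\tfrac12-8\delta)K+[-\Lambda,\Lambda]\,n .
\]
Fix $\phi$ such that $\hat\phi$ is a smooth even probability density supported in $\delta K\cap B(0,\frac1{100})$. We first pass to continuous apertures. Consider finite sums with complex coefficients,
\[
\Phi(\xi)=\sum_{t\in T}(\alpha_t+2\pi i\,\xi\cdot v_t)\,e(\xi\cdot t),
\]
where $v=0$ on the grid.

\begin{lemma}\label{teo:transfer}
After $\kappa$ is reduced by a constant factor, (\ref{eq:reg}) and (\ref{eq:S}) imply, respectively,
\begin{align}
\norm{\Phi}_{L^2(K')}&\ge\kappa\norm{(\alpha,v)},\label{eq:H1}\\
\norm{\Phi}_{L^2(P_n)}&\ge\kappa\norm{\alpha}\quad\text{when }v=0.\label{eq:H2}
\end{align}
\end{lemma}

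\begin{proof}
Let $\Omega$ be $(1-\eps)K$ or $K_n$. For $s\in\R^d$, the function $\Phi^s(\xi)=\int\Phi(\xi+\omega)\hat\phi(\omega)e(-\omega\cdot s)\,d\omega$ is a sum of the same kind, with coefficients
\[
h_t^s=\big(\alpha_t\phi(t-s)+v_t\cdot\nabla\phi(t-s),\ v_t\phi(t-s)\big).
\]
Summing over $\xi\in\Omega\cap m^{-1}\Z^d$, the hypothesis gives
\[
\kappa^2\sum_j\Big|\sum_{t\in t_j+m\Z^d}h^s_t\Big|^2\le m^{-d}\sum_\xi|\Phi^s(\xi)|^2 .
\]
Integrate in $s$. By Plancherel's theorem the right side becomes at most $C\int_{\Omega+\delta K}|\Phi|^2$. On the left, the diagonal terms of the squares give at least $\norm\phi_2^2\norm{(\alpha,v)}^2$, because $\int\phi\nabla\phi=0$. The cross terms involve correlations of $\phi$ and $\nabla\phi$ at nonzero shifts in $m\Z^d$. For large $m$ they total at most half of this amount. Finally, $\Omega+\delta K$ lies in $K'$ or $P_n$.
\end{proof}

The algorithm will use only (\ref{eq:H1}), (\ref{eq:H2}) and the bounds on $c_t$ and $\tau$. Applied to two points, (\ref{eq:H1}) shows that $T$ is $c\kappa$-separated. Hence $\sum_t(1+|t-x|)^{-d-1}\le M$ for all $x$. For $p$ with spectrum in $B(0,C)$, the Plancherel--P\'olya inequality gives
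\[
\sum_{t\in T}\sup_{B(t,1)}\big(|p|^2+|\nabla p|^2+|\nabla^2p|^2\big)\le M\norm p_2^2 .
\]
By duality we obtain two facts about the norm of $L^2(B(0,C))$.
\begin{itemize}
\item[(a)] $\norm\Phi\le M\norm{(\alpha,v)}$. If $v=0$, the ball may be translated.
\item[(b)] Moving each point by at most $r\le1$ changes $\Phi$ by at most $Mr\norm{(\alpha,v)}$. In particular (\ref{eq:H1}) survives, with $\kappa/2$, if $r\le\kappa/(2M)$.
\end{itemize}

The data are accessed through a filtered image. Let $\chi$ be smooth, supported in $K$, and equal to $1$ on $(1-\delta)K$. One FFT gives
\[
Y(x)=m^{-d}\sum_\xi\chi(\xi)y_\xi\,e(-\xi\cdot x),\qquad x\in\Z^d .
\]
The filter decays rapidly, so $|Y|\le M$ when $\sigma\le1$. For Schwartz $f$ with spectrum in $(1-\delta)K$, Poisson summation and (\ref{eq:noise}) yield
\begin{equation}\label{eq:read}
\Big|\sum_x f(x)Y(x)-\int f\,d\mu\Big|\le\sigma\sum_x|f(x)| .
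\end{equation}

We also need windows of adjustable width. As $\hat\phi$ is a probability density, $|\phi(t)|\le\exp(-c_0\min\{1,|t|^2\})$ for some $c_0>0$. For $\lambda\ge1$, let $\ell=\lceil2\lambda/c_0\rceil+2$ and $\phi_\lambda(t)=\phi(t)\phi(t/\ell)^\ell$. This function is even and has spectrum in $2\delta K$. It equals $1$ at the origin and exceeds $\frac12$ on $B(0,2)$. Choose a constant $b\ge3$ with $\ell\le b\lambda$. Then $\phi_\lambda$ and its derivatives of order at most two are bounded by
\begin{equation}\label{eq:win}
C(1+|t|)^{-d-1}\exp\Big(-2\lambda\min\Big\{1,\frac{|t|^2}{b^2\lambda^2}\Big\}\Big).
\end{equation}

Call a finite set $Z$ an \emph{$r$-chart} of a region if its points can be matched, within distance $r$, to distinct sources that include all the sources in the region. On the grid we require $Z\subset\tau\Z^d$, so that the positions are exact once $r<\tau$. The next lemma is a localized Newton step.

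\begin{lemma}\label{teo:newton}
There is $M_0=\kappa^{-C}$ such that the following holds whenever $\lambda_0$ is a large enough multiple of $\log(1/\kappa)$. Let $\lambda\ge\lambda_0$ and $\sigma\le e^{-2\lambda_0}$. Let $Z$ be an $e^{-\lambda}$-chart of $B(z,b\lambda)$, with $z\in Z$. Then the amplitude and position of the source matched to $z$ can be computed within $M_0(e^{-2\lambda}+\sigma)$, at a cost polynomial in $|Z|$ and $\lambda$.
\end{lemma}

\begin{proof}
Work off the grid. By (b), $Z$ satisfies (\ref{eq:H1}) with $\kappa/2$. Inverting the Gram matrix gives real functions $p_0,\dots,p_d$, with spectrum in $K'$ and $L^2$ norm at most $2/\kappa$, such that $(p_i,\nabla p_i)$ is the $i$-th basis vector at $z$ and vanishes on the rest of $Z$. The functions $f_i=p_i\,\phi_\lambda(\cdot-z)$ have the same values and gradients on $Z$.

Expand $f_i$ to first order about $Z$ at the matched sources, and use (\ref{eq:win}) at the others. If $t$ is the source matched to $z$, we find
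\[
\Big(\int f_i\,d\mu\Big)_{0\le i\le d}=c_t\,(1,\,t-z)+O(Me^{-2\lambda}).
\]
By (\ref{eq:read}), the pixels in $B(z,b\lambda)$ give the left side within $M(e^{-2\lambda}+\sigma)$. Since $|c_t|\ge\kappa$, we recover $c_t$ and then $t$. On the grid the positions are exact. There we prescribe only the values of $p_0$, and use only $f_0$.
\end{proof}

Fix $\lambda_0$ so that moreover $2M_0\le e^{\lambda_0/2}$, and so that $\eta=e^{-\lambda_0}$ is less than a tenth of both $\kappa$ and the separation $c\kappa$. As long as $\sigma\le e^{-2\lambda}$, one step improves the accuracy from $e^{-\lambda}$ to $e^{-3\lambda/2}$. We set
\[
\gamma=1/(6b),\qquad R=bL,\qquad\text{and assume }\ \sigma\le e^{-2L}.
\]
A \emph{seed} is a ball of radius $R$ together with an $\eta$-chart of it.

\section{Subspace identification at the boundary}

Suppose that $Z$ is an $\eta$-chart of a ball of radius $\rho\ge R$. Place the origin at a point of its boundary, and let $n$ be the inward unit normal there. The depth $D(t)=\rho-|t-\rho n|$ obeys
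\begin{equation}\label{eq:depth}
t\cdot n\le D(t)+|t|^2/(2\rho).
\end{equation}
Call $z\in Z$ \emph{deep} if $|z|\le R+1$ and $\gamma D(z)\ge\lambda_0$.

\begin{lemma}\label{teo:profile}
For each deep $z$, the amplitude and position of its source can be computed within $e^{-\gamma D(z)}$. The total cost is at most $e^{CL}$.
\end{lemma}

\begin{proof}
Let $\lambda_i=(3/2)^i\lambda_0$. In round $i\ge1$ we update the points $z$ with $D(z)\ge4b\lambda_i$. For each of them, apply Lemma~\ref{teo:newton} with $\lambda_{i-1}$ to the current estimates of the points of $Z$ within $2b\lambda_{i-1}$ of $z$. These points have depth at least $4b\lambda_{i-1}$. By induction their estimates form the required $e^{-\lambda_{i-1}}$-chart, so the new accuracy is $e^{-\lambda_i}$.

A deep point takes part in round $1$, and its last round has $\gamma D(z)\le\lambda_i\le L$. The noise condition therefore holds throughout. Only points within $2R+2$ of the origin are involved.
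\end{proof}

The exponent in Lemma~\ref{teo:profile} is linear in the depth. This gives the residual a Fourier transform that is bounded on a complex strip of \emph{fixed} width, while its values on the aperture are known to an accuracy that improves with $L$.

\begin{proposition}\label{teo:extrap}
There are a constant $\theta>0$ and a finite set $S\subset T$, containing $T\cap B(0,R)$, such that
\[
\tilde y(\xi)=\sum_{t\in S}\tilde c_t\,e(\xi\cdot t),\qquad \tilde c_t=c_t\,\phi_L(t)\,e^{\gamma t\cdot n/2},
\]
can be computed within $u=Me^{-2\theta L}$, at cost $e^{CL}$, at any point of $(1-4\delta)K+[-2\Lambda,2\Lambda]\,n$.
\end{proposition}

\begin{proof}
Let $S$ consist of the sources that lie in $B(0,R)$ or are matched to deep points. Let $\mu_S$ be the restriction of $\mu$ to $S$, and let $\nu$ be the measure formed by the estimates of Lemma~\ref{teo:profile}. For $\xi\in(1-4\delta)K$ put
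\[
G(\zeta)=\int e\big((\xi+\zeta n)\cdot t\big)\,\phi_L(t)\,d(\mu_S-\nu)(t).
\]
We study this entire function on the rectangle
\[
\mathcal R=\{|\operatorname{Re}\zeta|\le2\Lambda+1,\ -\gamma/(2\pi)\le\operatorname{Im}\zeta\le0\}.
\]
For $|t|\le2R$, the exponential in (\ref{eq:win}) with $\lambda=L$ is at most $\exp(-|t|^2/(2b^2L))$. Also $\gamma/(2\rho)\le1/(12b^2L)$, so the window absorbs the last term of (\ref{eq:depth}). The integrand and its gradient are thus bounded by
\[
C(1+|t|)^{-d-1}e^{\gamma\max\{D(t),0\}} .
\]
By Lemma~\ref{teo:profile}, a source matched to a deep point contributes, together with its estimate, at most $C(1+|t|)^{-d-1}$. Every other source in $S$ has $\gamma D(t)\le\lambda_0+1$. Hence $|G|\le M$ on $\mathcal R$, with $M$ independent of $L$.

Choose $0<\beta_0<1$ with $B(0,\beta_0)\subset\delta K$, and let $I=[-\beta_0,\beta_0]\subset\partial\mathcal R$. For $\zeta\in I$ the integrand has spectrum in $(1-\delta)K$. By (\ref{eq:read}) and (\ref{eq:win}), the pixels in $B(0,R)$ and the known measure $\nu$ give $G(\zeta)$ within $Me^{-2L}$.

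Let $I'=[-2\Lambda,2\Lambda]-i\gamma/(4\pi)$. There is a fixed polynomial $h$ whose real part is at most $1$ on $I$, at most $0$ on $\partial\mathcal R\setminus I$, and at least some $\theta>0$ on $I'$. To see this, extend harmonically a nonzero continuous function $\partial\mathcal R\to[0,1]$ supported in $I$. The extension has a positive minimum $3\theta$ on $I'$. Approximate it within $\theta$ by the real part of a polynomial, using a slight dilation and Runge's theorem, and subtract $\theta$.

For $\zeta_0\in I'$, Cauchy's formula reads
\[
G(\zeta_0)=\frac1{2\pi i}\oint_{\partial\mathcal R}G(\zeta)\,e^{2L(h(\zeta)-h(\zeta_0))}\frac{d\zeta}{\zeta-\zeta_0}.
\]
The exponential factor is at most $e^{2L-2\theta L}$ on $I$ and at most $e^{-2\theta L}$ elsewhere. Replacing $G$ by its computed values on $I$, and by zero elsewhere, therefore causes an error of at most $Me^{-2\theta L}$. A Riemann sum with $e^{CL}$ nodes keeps this accuracy. Adding back the contribution of $\nu$ gives $\tilde y(\xi+n\operatorname{Re}\zeta_0)$.
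\end{proof}

There is now room for a Hankel operator. Let $P$ be a finite union of cubes with $P_n+\delta K\subset P\subset P_n+2\delta K$, and let $a_z(\xi)=e(\xi\cdot z)$, viewed in $L^2(P)$. Translation invariance shows that only atoms near the support can be close to the span of the true ones.

\begin{lemma}\label{teo:angle}
For every $z\in\R^d$,
\[
\min\{1,\dist(z,T)\}\le M\dist\big(a_z,\operatorname{span}\{a_t:t\in S\}\big).
\]
\end{lemma}

\begin{proof}
Let $f=a_z-\sum_t\alpha_ta_t$. We may assume $\norm f\le\norm{a_z}/2$, and then $\norm\alpha\ge1/M$ by (a). For $\omega\in\delta K$, the atom $a_z$ cancels from $f(\cdot+\omega)-e(\omega\cdot z)f$, so (\ref{eq:H2}) gives
\[
\kappa^2\sum_t|\alpha_t|^2\,|e(\omega\cdot(t-z))-1|^2\le4\norm f^2 .
\]
Average over $\omega\in\delta K$. The mean of $|e(\omega\cdot s)-1|^2$ is at least $c\min\{1,|s|^2\}$, and the claim follows.
\end{proof}

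Let $\mathcal H$ be the operator on $L^2(P)$ whose kernel is the computed value of $\tilde y(\xi+\xi')$. Then
\[
\mathcal Hq=\sum_{t\in S}\tilde c_t\,a_t\int_Pa_tq\ +\ Eq,\qquad\norm E\le Cu .
\]
We let $z$ run over a $u$-net of $B(0,2)$, and select it when
\begin{equation}\label{eq:test}
\min_q\ \norm{\mathcal Hq-a_z}^2+u^2\norm q^2\le(C_1u/\kappa^2)^2 .
\end{equation}
The kernel and $a_z$ may be taken piecewise constant on a mesh of size $e^{-CL}$, which adds errors of at most $u$. The test is then a least-squares problem of size $e^{CL}$.

\begin{proposition}\label{teo:test}
Let $C_1$ and $L/\log(1/\kappa)$ be large enough constants. Then every source in $B(0,2)$ is within $\eta$ of a selected point, and every selected point is within $\eta$ of a source.
\end{proposition}

\begin{proof}
A source $t\in B(0,2)$ has $|\tilde c_t|\ge c\kappa$. By (\ref{eq:H2}) there is $q$, with $\norm q\le C/\kappa^2$, such that $\int a_tq=1/\tilde c_t$ and $\int a_{t'}q=0$ for the other $t'\in S$. Then $\mathcal Hq=a_t+Eq$, so any $z$ within $u$ of $t$ passes the test.

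Conversely, if $z$ passes, the minimizer has $\norm q\le C_1/\kappa^2$. Hence $a_z$ is within $Cu/\kappa^2$ of the span of the $a_t$. Lemma~\ref{teo:angle} gives $\min\{1,\dist(z,T)\}\le Me^{-2\theta L}$. This bound and $u$ are below $\eta$ for large $L$.
\end{proof}

This fixes $L$. Algorithm~\ref{alg} repeats the selection along expanding spheres and prunes duplicates.

\begin{algorithm}[ht]
\caption{Superset growth}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} image $Y$, parameters $\kappa,\sigma$, a seed $Z$ with center $x_0$.
\FOR{$\rho=R,R+1,\dots,R+dm$}
\FOR{$x$ in a $1$-net of the sphere $|x-x_0|=\rho$}
\STATE \textbf{refine:} apply Lemma~\ref{teo:profile} with origin $x$.
\STATE \textbf{extrapolate:} form $\mathcal H$ by Proposition~\ref{teo:extrap}.
\STATE \textbf{select:} apply (\ref{eq:test}); on the grid, round to $\tau\Z^d$.
\STATE \textbf{prune:} add each selected point to $Z$ in turn, unless it is within $2\eta$ of $Z$.
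\ENDFOR
\ENDFOR
\STATE \textbf{finish:} reduce $Z$ modulo $m$ and prune again. Apply Lemma~\ref{teo:newton} to all points with $\lambda_0,\lambda_1,\dots$, ending with the first $\lambda_i$ such that $e^{-2\lambda_i}<\sigma$.
\STATE \textbf{output:} the resulting pairs $(\hat c_j,\hat t_j)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{teo:main}
Fix $d,K,\eps,\Lambda$. There is a constant $C$ such that the following holds for $m\ge C$ and $\kappa\le\frac12$, with seed radius $R\le C\log(1/\kappa)$ and seed accuracy $\eta\ge\kappa^C$. Let $\mu$ be $\kappa$-regular and satisfy (\ref{eq:S}), and let (\ref{eq:noise}) hold with $0<\sigma\le\kappa^C$.
\begin{enumerate}
\item From any seed, Algorithm~\ref{alg} returns exactly $k$ sources. After relabeling,
\begin{equation}\label{eq:err}
\max_j\big(|\hat c_j-c_j|+|\hat t_j-t_j|\big)\le\kappa^{-C}\sigma .
\end{equation}
Its cost is at most $CN\log N+N\kappa^{-C}\log^C(1/\sigma)$.
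\item Without a seed, at most $\exp(C\log^{d+1}(1/\kappa))$ runs produce a list in which one entry satisfies (\ref{eq:err}).
\item If a second measure satisfies the same hypotheses for the same data, and shares a seed with $\mu$, then its sources match those of $\mu$ within $2\kappa^{-C}\sigma$ on the whole torus.
\end{enumerate}
\end{theorem}

\begin{proof}
1) Every source with $\rho\le|t-x_0|\le\rho+1$ is within distance $2$ of the net. Two points within $\eta$ of $T$ are within $2\eta$ of each other exactly when they approximate the same source. By Proposition~\ref{teo:test}, one pass therefore turns an $\eta$-chart of $B(x_0,\rho)$ into one of $B(x_0,\rho+1)$. The last ball contains a period, and the final refinement reaches accuracy $2M_0\sigma$. There are $O((m+R)^d)$ boundary steps, each of cost $e^{CL}$. The refinement uses only $\lambda_i\le\log(1/\sigma)$. This gives the stated cost.

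2) We claim that $B(0,R)$ contains at most $CR^d$ sources. For $|t|\le R$, the function $e(\xi\cdot t)$ is within $e^{-R}$ on $K$ of its Taylor polynomial of degree $CR$ in $\xi$. Suppose that the number of sources exceeded the dimension of this polynomial space. Then a unit vector $\alpha$ would annihilate their Taylor polynomials, and (\ref{eq:H1}) together with the separation would give $\kappa\le Ce^{-R}(R/\kappa)^{d/2}$. This is false when $L/\log(1/\kappa)$ is large, as we may assume.

A seed is thus found among the subsets, of size at most $CR^d$, of an $\eta$-net of $B(0,R)$. On the grid we use the grid points instead. There are at most $(CR/\eta)^{CR^d}$ such subsets. Run the algorithm on each, and abandon any run that breaks down or exceeds the cost in 1).

3) A single run satisfies (\ref{eq:err}) for both measures.
\end{proof}

\section{The line and the plane}

On the line, (\ref{eq:S}) follows from (\ref{eq:reg}) with $\Lambda=1$, since $K_n\supset K$. In the plane, a source on a line uses two degrees of freedom of that line, its amplitude and its tangential position. Regularity should therefore keep every line sparse enough for half the aperture. The next proof makes this precise by convolving an exponential sum with itself.

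\begin{proposition}\label{teo:auto}
Let $d=2$, off the grid. Then (\ref{eq:H1}) implies (\ref{eq:H2}) for every $n$, with $\kappa$ replaced by some $\kappa'>0$. Both $\kappa'$ and $\Lambda$ depend only on $K,\eps,\kappa$.
\end{proposition}

\begin{proof}
In this proof no constant depends on $\Lambda$ or $n$. Rotate so that $n=(0,1)$, and let $x_t$ be the first coordinate of $t$. Let $[-\beta,\beta]$ be the projection of $K'$ on the first axis. Put $Q=[-\frac\beta2,\frac\beta2]\times[-\frac12,\frac12]$ and $\Phi(\xi)=\sum_t\alpha_te(\xi\cdot t)$.

Suppose first that $\alpha$ is supported within a small distance $r$ of a horizontal line. By (b), we can project these sources onto the line and keep (\ref{eq:H1}) with $\kappa/2$. In particular the $x_t$ are distinct. For $F(\omega)=\sum_t\alpha_te(\omega x_t)$, termwise integration gives
\[
\int_0^sF(\omega)F(s-\omega)\,d\omega=\sum_t(\alpha'_t+\alpha_t^2s)\,e(sx_t)
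\]
for some coefficients $\alpha'_t$. For $|s|\le\beta$, the symmetry $\omega\mapsto s-\omega$ bounds the left side by
\[
2\,\norm F_{L^2[-\beta/2,\beta/2]}\,\norm F_{L^2[-\beta,\beta]} .
\]
Up to a unimodular factor, the right side is a sum as in (\ref{eq:H1}) for the projected points, with $v_t=(\alpha_t^2/(2\pi i),0)$. Using (a) and (b), we conclude that
\begin{equation}\label{eq:slab}
\max_t|\alpha_t|^2\le M\norm\Phi_{L^2(Q)}\norm\alpha+Mr\norm\alpha^2 .
\end{equation}

Now let $\alpha$ be arbitrary. Take $\psi=f\otimes g$ with $\norm f_2=\norm g_2=1$. Here $f$ is a fixed Schwartz function with $f(0)\ne0$ and spectrum in $[-\beta_0,\beta_0]$, where $B(0,\beta_0)\subset\delta K$, and $g$ is smooth and supported in $[-r,r]$. For $s\in\R^2$, inequality (\ref{eq:slab}) applies to $\alpha^s_t=\alpha_t\psi(t-s)$ and its sum $\Phi^s$. We have
\[
\int\norm{\alpha^s}^2ds=\norm\alpha^2,\qquad\int\max_t|\alpha_t^s|^2ds\ge c\kappa\norm\alpha^2 .
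\]
The second bound holds because the rectangles of size $c\kappa\times2r$ centered at the sources are disjoint. Integrate (\ref{eq:slab}) in $s$, apply the Cauchy--Schwarz inequality, and fix $r$ small enough to absorb the last term. With Plancherel's theorem this yields
\[
\norm\alpha^2\le M\int\norm{\Phi^s}_{L^2(Q)}^2\,ds=M\int|\Phi|^2\,V,
\]
where $V=1_Q*|\hat\psi|^2$. The weight $V$ is at most $1$, vanishes for $|\xi_1|>\beta/2+\beta_0$, and decays rapidly in $\xi_2$. By (a) on unit squares, the region $|\xi_2|>\Lambda-1$ contributes at most $\norm\alpha^2/2$ to the right side once $\Lambda$ is large. The rest of the support of $V$ lies in $P_n$, because $\frac12(1-19\delta)+\delta\le\frac12-8\delta$.
\end{proof}

\begin{theorem}\label{teo:plane}
Fix $K,\eps,\kappa$, and let either $d=2$ off the grid or $d=1$ on the grid. There is a constant $B$ such that, for $m\ge B$ and $0<\sigma\le1/B$, a deterministic algorithm with cost
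\[
BN\big(\log N+\log^B(1/\sigma)\big)
\]
maps $y$ to a list of at most $B$ measures with the following property. Every $\kappa$-regular $\mu$ compatible with (\ref{eq:P}) and (\ref{eq:noise}) agrees with an entry of the list within $B\sigma$, in each amplitude and each position.

For $d=1$, the bounds of Theorem~\ref{teo:main} hold with $C=C(K,\eps)$, and $\kappa^{-C\log(2/\tau)}$ runs suffice. For a fixed grid spacing, the cost is thus polynomial in $1/\kappa$.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{teo:main} uses (\ref{eq:S}) only through (\ref{eq:H2}), which we have now established in both cases. Its list does not depend on $\mu$. For $d=1$, a seed consists of at most $CR$ of the $O(R/\tau)$ grid points in $[-R,R]$, which leaves $(C/\tau)^{CR}$ choices.
\end{proof}

For instance, suppose that $d=1$ and that all gaps are at least $m/((1-2\eps)N)$. A Vandermonde matrix with $N_0$ consecutive rows and nodes separated by $\Delta$ in $\R/\Z$ has $s_{\min}^2\ge N_0-1-1/\Delta$; see \cite{moitra}. Hence $s_{\min}(J_{(1-\eps)K})\ge c$, and Theorem~\ref{teo:plane} applies when the amplitudes are bounded above and below. Stable recovery without a list is in general impossible below a separation of about $2m/N$ \cite{moitra}. On a fixed grid, a bounded list thus nearly halves the separation required.

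\section{Examples}

We now show that the hypotheses allow densities up to the parameter count, and that the list and (\ref{eq:S}) are both needed. We use supports $X+\Gamma$, where $X$ is finite and $\Gamma\supset m\Z^d$ is a fixed lattice with dual $\Gamma^*$.

A discrete Fourier transform over $\Gamma/m\Z^d$ splits $J_\Omega$ into blocks. Up to a fixed scalar, these are the matrices of $X$ with frequency sets $\Xi=\Omega\cap(\omega+\Gamma^*)$. Translating $\Xi$ by a bounded vector amounts to a bounded column operation with bounded inverse. Up to translation only finitely many $\Xi$ occur, even when $\Omega$ ranges over all the $K_n$. So if these finitely many matrices are injective, $s_{\min}(J_\Omega)$ is bounded below independently of $m$. The same applies to $A_\Omega$.

\begin{proposition}\label{teo:dense}
Let $\varrho<\vol((1-\eps)K)/(d+1)$. There are $W,\kappa,\Lambda$ such that, for every multiple $m$ of $W$, some off-grid support with at least $\varrho m^d$ points satisfies the singular value bounds in (\ref{eq:reg}) and (\ref{eq:S}).
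\end{proposition}

\begin{proof}
Take $\Gamma=W\Z^d$ and $|X|=\lceil\varrho W^d\rceil$, with $W$ a large integer. Each $\Xi$ has at least $\vol(\Omega)W^d-CW^{d-1}$ points, of which at most $CW^{d-1}$ lie on any hyperplane.

For $\Omega=(1-\eps)K$ we need an easy asymptotic analogue of the Alexander--Hirschowitz theorem \cite{ah}. Fix $\Xi$ and choose the points of $X$ one at a time. Consider the trigonometric polynomials with frequencies in $\Xi$ that vanish, with their gradients, at the points already chosen. This space has dimension greater than $CW^{d-1}$. It therefore contains $f_0,\dots,f_d$ whose lexicographically leading frequencies are affinely independent. The determinant of $(f_i,\nabla f_i)$ has a nonzero leading coefficient, so some new point imposes $d+1$ independent conditions. The block is thus injective for some $X$, and by analyticity for almost every $X$.

For $\Omega=K_n$, choose $\Lambda$ so that $\vol(K_n)\ge\vol(K)$ for all $n$. Then $|\Xi|\ge|X|$, and the blocks of $A_{K_n}$ are injective for almost every $X$ as well.
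\end{proof}

The amplitudes on these supports are free, subject to (\ref{eq:reg}). Points may also be deleted, or moved independently by a small fixed distance at the price of halving $\kappa$.

Special amplitudes are known to destroy uniqueness for complex Waring decompositions \cite{ac}. The next example shows that this happens with real positions, unit amplitudes and uniform conditioning.

\begin{proposition}\label{teo:list}
Work off the grid, with $K=[-k_0,k_0]^d$ and $\eps<\frac16$. There are $\kappa,c>0$ such that, for infinitely many $m$, the same noiseless data are produced by two $\kappa$-regular measures if $d=2$, and by at least $2^{cm}$ of them if $d=3$.
\end{proposition}

\begin{proof}
Let $d=2$. Pick a rational $h$ with $\frac52h\le(1-\eps)k_0$ and $k_0<3h$, and take $mh$ an integer. Let $\Gamma^*$ consist of the points $h(i,j)$ with $i+j$ even. Let $X$ be the orbit of a generic point under quarter turns. All four reflections of the square map $X$ to the same set $X'$, which differs from $X$ modulo $\Gamma$.

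Put unit masses on $X+\Gamma$ and on $X'+\Gamma$. Both spectra lie in $\Gamma^*$. Each of the $13$ points of $K\cap\Gamma^*$ is fixed by a reflection of the square, so the data agree.

To check regularity, note that every $\Xi/h$ contains a translate of either the even or the odd points of $\{-2,\dots,2\}^2$. The even points contain the rotation orbits of $(1,1),(2,0),(2,2)$. The odd points form the orbits of $(1,0),(2,1),(2,-1)$. In both cases we get $12$ frequencies for $12$ interpolation conditions, and the interpolation map splits according to the four characters of the rotation group. Each character space is spanned by three orbit sums $f_i$. Their leading frequencies are the three points listed, which are not collinear. As before, $\det(f_i,\nabla f_i)\ne0$ at a generic point. All blocks are therefore injective, for $X$ and likewise for $X'$.

For $d=3$, let $W$ be a large fixed integer dividing $m$. On each plane $x_3\in W\Z$ place either of the two planar measures. All $2^{m/W}$ choices give the same data. A combination of the columns of $J$ is proportional to
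\[
\sum_l\big(U_l(\xi_1,\xi_2)+2\pi i\xi_3V_l(\xi_1,\xi_2)\big)\,e(\xi_3Wl).
\]
The set $W\Z$ is regular on the line, since each of its blocks has at least two frequencies. Summing the squared modulus over $\xi_3$ therefore controls $\sum_l(|U_l|^2+|V_l|^2)$. Summing over $(\xi_1,\xi_2)$ and using planar regularity then controls all the coefficients.
\end{proof}

For exact data, such ambiguities are exceptional.

\begin{proposition}
Fix a support $T$, with $m$ large. For almost every amplitude vector, no regular measure other than $\mu$ produces the same noiseless data.
\end{proposition}

\begin{proof}
The data of regular measures, for all $\kappa>0$, are covered by countably many embedded manifolds on which $J_{(1-\eps)K}$ is injective. Almost every amplitude vector whose data fall in one of these manifolds is a Lebesgue density point of the set of such vectors. At such a point the tangent space contains every column of $A_K$ for $T$.

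Let $T'$ be the support of the corresponding regular measure, and let $t\in T$. On trigonometric polynomials with frequencies in $K\cap m^{-1}\Z^d$, evaluation at $t$ then equals a combination $\Theta$ of values (and, off the grid, gradients) on $T'$. Let $g_l(x)=e((x-t)_l/m)-1$. Then $g_l\Theta$ annihilates all frequencies in $(1-\eps)K$, so it vanishes by injectivity. If $t\notin T'$, some $g_l$ is nonzero at each point of $T'$. This forces $\Theta=0$, although $\Theta(1)=1$. Hence $T\subset T'$, and injectivity shows that the two measures coincide.
\end{proof}

\section{Conclusion}

In the plane, and on a grid on the line, uniformly regular sources can be list-recovered in nearly linear time, at a noise level independent of the image size. The same holds in all dimensions under (\ref{eq:S}). The constants are large, especially in the plane, where $\Lambda$ depends on $\kappa$, and we make no claim about practical performance. It remains open whether Proposition~\ref{teo:auto} holds with a fixed $\Lambda$ and $\kappa'=\kappa^C$, and whether the search for a seed can be made polynomial in $1/\kappa$ when $d\ge2$.

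\end{document}
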